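# Training Beats Every Training-Free Polynomial-Time Receiver in Worst-Case Sparse Channel Estimation, Assuming Randomized ETH

Claude

*Autonomous unpublished manuscript*

***Abstract*—Learned weights and checksum feedback are both expected to let a grant-free receiver serve more users. We compare them with all polynomial-time algorithms, for worst-case channels. Consider the matrices of $M$ pilots for which some unknown weights, of dynamic range $R$, make $\ell_1$ minimization recover every $L$-sparse channel with a fixed margin. A simple receiver that is shown the channel after each failure fails only $O(M\log R)$ times on any sequence of noiseless frames with at most $L$ users. Under the randomized exponential time hypothesis (ETH), for every $\varepsilon>0$, no polynomial-time receiver without such training recovers all $L^{\varepsilon}$-sparse channels on this class. On a smaller class with parameter $K$, which contains every matrix that can be preconditioned to a restricted isometry of order $5K$ and constant below $0.2$, the training-free limit is $K^{1/2+o(1)}$ under the same hypothesis. On that class feedback can replace training: if each user's channel is verified independently with probability $\alpha$, convex programming serves $\Omega(\alpha K/\log M)$ users with high probability.**

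***Index Terms*—Grant-free access, learned sparse recovery, prior information, null space property, computational complexity.**

## I. Introduction

In grant-free non-orthogonal multiple access, a base station must recover a sparse channel vector from superimposed pilots. Deep unfolding [2]–[4] does this with weights learned from data. Bai *et al.* [1] add a second resource, the users that have already passed a cyclic redundancy check (CRC), and argue that both resources increase the number of supported users.

Their argument for learning follows Xin *et al.* [3]. A pilot matrix $P$ may violate the restricted isometry property (RIP) while $VPU$ satisfies it, for some matrix $V$ and diagonal matrix $U$. This shows that good weights exist. It leaves open whether training can find them, and whether some algorithm could do equally well without training. Their argument for feedback is based on a coherence $\tilde\mu$ and covers $O(1/\tilde\mu)$ users, so it stays within the square-root bottleneck.

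Sparse regression is hard in the worst case [5]–[7], but those results do not concern matrices that a learned receiver is known to decode. The closest work is by Kelner *et al.* [8]. They study designs that become well conditioned after an unknown column scaling and give an algorithm with a quadratic loss in the sparsity. They show that this loss is necessary under a low-degree conjecture (see also [9]). Random supports are treated in [10]. For certifying recovery, exact computation of the null space constant is NP-hard [11], as is approximating RIP parameters within some constant factor [12]. Square-root barriers are known for particular verifiable conditions [13] and under average-case assumptions [14].

Partial knowledge of the support gives a constant-factor gain in uniform guarantees [15], and the coherence condition for it is known to be tight [16]. The standard guarantees beyond the bottleneck assume random supports and random phases [17].

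Our contributions are as follows.

1) Under randomized ETH, we show that no training-free polynomial-time receiver recovers $M_s$ users, even if weighted $\ell_1$ minimization could recover $M_s^A$ users for an arbitrarily large constant $A$. This is the main result.
2) We show that a multiplicative update attains what the best weights attain, apart from a bounded number of failed noiseless frames. The worst-case gain from training therefore exceeds every fixed power.
3) For a class that contains the preconditioned-RIP matrices of [1], we find the exact training-free exponent $1/2$, again under randomized ETH.
4) We show that independently verified users with known channel values raise the coherence guarantee from order $1/\mu$ to order $\alpha/(\mu^2\log M)$. This holds for every support and needs neither training nor complexity assumptions.

Section II gives the model, Section III the receivers and Section IV the results. The main proofs are in the appendices.

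We write $\omega v$ for the entrywise product of two vectors, $v_T$ for the restriction of $v$ to an index set $T$, and $T^c$ for the complement of $T$.

## II. System Description

### A. System Model

The received pilot signal is
$$y=Ph+n_p,\qquad P\in\mathbb C^{l_p\times M}.\tag{1}$$
The channel $h$ has support $\mathcal M$ of size $M_s$. We call each selected pilot a user, so colliding devices count once. The support and the channel values are arbitrary. The noise $n_p$ is zero except in Theorem 3.

For positive weights $\omega$, weighted $\ell_1$ minimization solves
$$\min_x\|\omega x\|_1\quad\text{s.t.}\quad Px=y.\tag{2}$$
We use one standard fact. If $\|\omega\hat h\|_1\le\|\omega h\|_1$, then by the triangle inequality $v=\hat h-h$ satisfies
$$\|\omega v\|_1\le 2\|(\omega v)_{\mathcal M}\|_1.\tag{3}$$

### B. Pilot Matrices With Hidden Weights

*Definition 1:* The matrix $P$ is *$L$-decodable* with weights $\omega$ if
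$$\|(\omega v)_T\|_1\le\tfrac13\|\omega v\|_1\quad\text{for all }v\in\ker P,\ |T|\le L.$$
It is *$K$-Euclidean* with weights $\omega$ if
$$\|\omega v\|_2\le K^{-1/2}\|\omega v\|_1\quad\text{for all }v\in\ker P.$$
The *range* of $\omega$ is $\max_j\omega_j/\min_j\omega_j$.

By (3), program (2) with the right weights recovers every $L$-sparse channel from an $L$-decodable matrix. These weights are not given to the receiver.

*Definition 2:* A pair $(\omega,W)$ has *coherence at most $\mu$* if
$$\omega_j\,|(I-WP)_{ji}|\le\mu\,\omega_i\quad\text{for all }i,j.\tag{4}$$

With equal weights and unit diagonal in $WP$, the least such $\mu$ is the coherence $\tilde\mu$ of [1]. Theorem 3 of [1] uses the quantity $\delta_K^*[P]=\inf_{U,V}\delta_K[VPU]$. Here $\delta_K$ is the restricted isometry constant and $U$ is diagonal and invertible. The next lemma relates these notions by standard arguments; part (c) is essentially in [13].

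*Lemma 1:*

(a) If $\delta_K^*[P]<0.2$, then $P$ is $K/5$-Euclidean.

(b) A $K$-Euclidean matrix is $K/9$-decodable with the same weights.

(c) For a $K$-Euclidean matrix, a convex feasibility problem of polynomial size gives a pair $(\omega,W)$ of coherence at most $K^{-1/2}$. With these weights, (2) recovers every channel with $M_s<\sqrt K/2$.

*Proof:* (a) Choose $U,V$ with $\delta_K[VPU]<0.2$. For $v\in\ker P$, the vector $u=U^{-1}v$ lies in $\ker(VPU)$. Split $u$ into blocks $u_0,u_1,\dots$ of $K$ entries in order of decreasing modulus. Then $\sum_{i\ge1}\|u_i\|_2\le\|u\|_1/\sqrt K$, and RIP gives $\|u_0\|_2\le\sqrt{1.5}\sum_{i\ge1}\|u_i\|_2$. Since $(1+\sqrt{1.5})^2<5$, the weights $\omega_j=1/|U_{jj}|$ work.

(b) This is the Cauchy–Schwarz inequality.

(c) By the Hahn–Banach theorem, there are numbers $|\lambda_{ji}|\le K^{-1/2}$ with $\omega_jv_j=\sum_i\lambda_{ji}\omega_iv_i$ on $\ker P$. The difference of the two sides vanishes on $\ker P$, so it equals $\omega_j(WPv)_j$ for some $W$. This gives (4). The constraints (4) are convex in $\omega\ge1$ and $\operatorname{diag}(\omega)W$, and linear for real $P$. Any solution satisfies $\|\omega v\|_\infty\le K^{-1/2}\|\omega v\|_1$ on $\ker P$, so (3) forces $v=0$. ∎

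## III. Receivers With and Without Training

### A. Training-Free Receivers

A *training-free receiver* is any randomized polynomial-time algorithm with input $(P,y,M_s)$. It may preprocess $P$, and it may even fit a network to data that it simulates itself. It receives no labels from the actual system.

### B. A Receiver Trained on Its Failures

This receiver starts with $\hat\omega=(1,\dots,1)$ and decodes each frame by (2) with weights $\hat\omega$. If $\hat h\ne h$, it is shown $h$, for example through a scheduled retransmission. It then sets $v=\hat h-h$ and updates
$$g_j=\frac{\hat\omega_j|v_j|}{\|\hat\omega v\|_1}\Big(\mathbf 1_{j\in\mathcal M}-\frac13\Big),\qquad \hat\omega_j\leftarrow\frac{\hat\omega_j}{1+g_j/6}.\tag{5}$$
Related rescaling steps appear in [8] and [18].

### C. A Feedback Aided Receiver

Let $\mathcal M_r\subseteq\mathcal M$ be the set of the $M_r$ verified users. Their decoded data give channel estimates $\tilde h_j$. Given a pair $(\omega,W)$ and a tolerance $\sigma\ge0$, the receiver solves
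$$\min_x\|\omega x\|_1\quad\text{s.t.}\quad\|\omega\,(W(y-Px))\|_\infty\le\sigma,\qquad \omega_j|x_j-\tilde h_j|\le\sigma\ \ (j\in\mathcal M_r).\tag{6}$$
Unlike the receivers of [1] and [15], it fixes the verified coordinates instead of leaving them free.

## IV. Theoretical Analysis

ETH [19] states that, for some $\delta>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\delta N})$. Randomized ETH states the same for bounded-error algorithms.

*Theorem 1 (Training-Free Barrier):* Assume randomized ETH, and fix an integer $A\ge2$ and $\varepsilon\in(0,1)$. No training-free receiver returns $h$ with probability at least $2/3$ on all noiseless inputs with the following properties.

1) $P$ has entries in $\{0,\pm1\}$, and $h$ is a binary vector with $M_s$ ones.
2) For one weight vector of range $M_s^2$, the matrix $P$ is both $M_s^A$-decodable and $M_s^{2-\varepsilon}$-Euclidean.

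Each receiver fails on such inputs with $M_s$ arbitrarily large and $M\le M_s^{C}$, where $C$ depends on the receiver, $A$ and $\varepsilon$.

The channel is uniquely determined, and one linear program with the right $M$ weights would find it. The whole difficulty lies in finding the weights. The same construction limits every efficiently checkable recovery condition.

*Corollary 1 (Certification):* Assume ETH and fix $A\ge2$. No deterministic polynomial-time algorithm, given $P$ and $k$, distinguishes the following two cases: $P$ has $k$ linearly dependent columns, or unweighted $\ell_1$ minimization recovers every $k^A$-sparse vector.

We next show that training removes the barrier.

*Theorem 2 (Gain From Training):* Let $P$ be $L$-decodable with weights of range $R$. On any sequence of noiseless frames with $M_s\le L$, even an adaptively chosen one, the receiver (5) fails at most $65M\ln R$ times.

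Taking $L=M_s^A$ in Theorem 1 gives the separation.

*Corollary 2:* Consider the matrices that are $L$-decodable with weights of range at most $L$. The trained receiver serves $L$ users with $O(M\log L)$ failures in total. Under randomized ETH, for every $\varepsilon>0$, no training-free receiver serves all noiseless frames with at most $L^\varepsilon$ users on this class.

Feedback does not help if an adversary chooses the verified users. Appending an identity block of verified users to the inputs of Theorem 1 keeps them hard. Random verification behaves very differently.

*Theorem 3 (Gain From Feedback):* Let $(\omega,W)$ have coherence at most $\mu$, and fix any channel $h$. Suppose that the users are verified independently, each with probability at least $\alpha$. Let $0<\delta<1$ and
$$M_s\le\frac{\alpha}{10^4\,\mu^2\ln(4M/\delta)}.\tag{7}$$
Then the following holds with probability at least $1-\delta$. Whenever $\|\omega\,(Wn_p)\|_\infty\le\sigma$ and $\omega_j|\tilde h_j-h_j|\le\sigma$ on $\mathcal M_r$, every solution of (6) satisfies
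$$\|\omega(\hat h-h)\|_1\le(8M_s+23M_r/\alpha)\,\sigma.\tag{8}$$
In particular, recovery is exact when $\sigma=0$.

Condition (7) cannot be improved by more than a logarithmic factor. Take an odd prime $p$ and $2\le r\le p$. Let the columns of $F$ be $r$ mutually unbiased bases of $\mathbb C^p$, and put $P=I-F^HF/r$. Equal weights and $W=\frac r{r-1}I$ give coherence $\mu=1/((r-1)\sqrt p)$. Let all $rp$ users be active and let $\alpha=1/(2r)$, so that $M_s\le8\alpha/\mu^2$. With probability at least $1/2$, fewer than $p=\dim\ker P$ users are verified. A nonzero kernel vector then vanishes on $\mathcal M_r$, and no receiver can determine $h$.

For $K$-Euclidean matrices, Lemma 1 and the three theorems give the following picture.

| Receiver | Supported users |
|---|---|
| Training-free, no feedback | any number below $\sqrt K/2$; not $K^{1/2+\varepsilon}$ under randomized ETH |
| Training-free, random feedback at rate $\alpha$ | $\Omega(\alpha K/\log M)$, with high probability |
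| Trained on its failures | $K/9$, apart from $65M\ln R$ frames |

By Lemma 1(a), the positive results apply to every matrix covered by Theorem 3 of [1].

## V. Conclusion

Under randomized ETH, training on labelled failures can increase the number of supported users by more than any fixed power, compared with every training-free polynomial-time receiver. On Euclidean pilot matrices the gain is quadratic, and random feedback achieves it without training, up to a logarithmic factor.

These results have four limits. The barrier concerns worst-case channels, not Rayleigh fading. The hard matrices are Euclidean, but we do not show that they satisfy the two-sided condition $\delta_K^*<0.2$. Our receivers are convex programs, and we do not bound the depth needed to unfold them. Finally, Theorem 3 takes independent verification as an assumption and does not derive it from a first decoding round.

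## Appendix A: Proof of Theorem 1 and Corollary 1

The proof encodes an assignment as a symmetric tensor and its slices as pilots. It uses three earlier ideas: the near-transitivity of consistent slices [20], the expansion of multiplicity codes [21], and the passage from expansion to the null space property [22]. We also use the following result of Calabro *et al.* [23]. If 3-CNF formulas with at most one satisfying assignment can be decided in randomized time $O(2^{\delta N})$ for every $\delta>0$, then so can all 3-CNF formulas.

### 1) Construction

Fix an integer $s$ with $(A+2)/(s+1)\le\varepsilon/4$ and an integer $n\ge2$. Put $d=ns$ and $G=n^3$. Given a 3-CNF formula on $N$ variables, let $b=\lceil N/\binom{d+2}3\rceil$ and choose a prime $q$ with $2^b<q\le2^{b+1}$. We take $N$, and hence $q$, large in terms of $A,\varepsilon,n,s$.

Let $E$ be the dual of the space of polynomials over $\mathbb F_q$ of degree less than $d$. Fix a basis $e_1,\dots,e_d$ of $E$ and split it into $n$ blocks of $s$ vectors.

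A symmetric trilinear form $f$ on $E$ is specified by its $\binom{d+2}3$ entries $f(e_i,e_j,e_l)$ with $i\le j\le l$. We store $b$ Boolean variables in each entry. We impose three kinds of constraints:

- each entry is an integer below $2^b$;
- unused bits are zero;
- each clause holds.

Call $f$ *valid* if it meets all of them. Valid forms correspond bijectively to satisfying assignments. Each constraint involves at most three entries. Assign it to a triple of blocks that contains the first argument $e_i$ of each of these entries.

Call the elements of $\mathbb F_q$ *sites*. Split them as evenly as possible into $G$ groups, one for each ordered triple of blocks. For a site $c$, let $E_c\subseteq E$ be spanned by the three blocks of its group and by the functionals $g\mapsto g^{(j)}(c)$ for $0\le j<s$. Then $\dim E_c\le4s$. A nonzero polynomial of degree less than $ns$ cannot have $n$ zeros of multiplicity $s$, so
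$$\text{any }n\text{ of the spaces }E_c\text{ span }E.\tag{9}$$

The restriction of a symmetric form to $E_c\times E\times E$ decides all constraints assigned to the group of $c$. If it satisfies them, we call it a *label at $c$*.

For sites $c<c'$, a label at either site determines the restriction of the form to $E_c\times E_{c'}\times E$. This restriction is its *trace* on the pair $\{c,c'\}$. Labels at different sites are *adjacent* if they have the same trace on that pair.

The matrix $P_0$ has one column for each label. It has one row for each pair $c<c'$ and each trace occurring on that pair. The row has entry $+1$ at the labels at $c$ with this trace, $-1$ at the labels at $c'$ with this trace, and $0$ elsewhere. A row *contains* a label if the corresponding entry is nonzero. The $q$ labels of a valid form have their indicator vector in $\ker P_0$.

The number of columns satisfies
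$$M\le q^{1+4sd^2}\le2^{30N/n+O(1)},\tag{10}$$
because $1+4sd^2\le5d^3/n$ and $\log_2q\le6N/d^3+2$. There are at most $qM$ rows. The matrix can be built in time $2^{O(N/n)}\mathrm{poly}(N)$, with an absolute constant in the exponent.

### 2) Gluing

*Lemma 2:* Pairwise adjacent labels at a set of sites that meets every group are the labels of a valid form.

*Proof:* Let the label at $c$ be the restriction of the symmetric form $f_c$. There are at least $G\ge2n$ sites. Split them into two sets $I,J$, each of size at least $n$. By (9), any $u,u'\in E$ can be written as $u=\sum_{c\in I}u_c$ and $u'=\sum_{c'\in J}u'_{c'}$, with $u_c\in E_c$ and $u'_{c'}\in E_{c'}$. Adjacency gives
$$f(u,u',z):=\sum_{c\in I}f_c(u_c,u',z)=\sum_{c'\in J}f_{c'}(u,u'_{c'},z).$$
The first sum does not depend on the decomposition of $u'$, and the second does not depend on that of $u$. So $f$ is a well-defined trilinear form.

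The first sum is symmetric in $(u',z)$ and the second in $(u,z)$, so $f$ is symmetric. It restricts to each given label. Every constraint is decided by one of these labels, so $f$ is valid. ∎

### 3) Expansion

Put $D=\lceil q^{(A+2)/(s+1)}\rceil$ and $\Delta_0=sd^3D$. The next lemma and its proof are those of Kalev and Ta-Shma [21], adapted to our use.

*Lemma 3:* Let $\mathcal X$ be a set of at most $q^{A+1}$ linear maps $E\to\mathbb F_q^r$, with $r\le d^2$. One can declare at most $\Delta_0$ sites *bad* for each map so that the following holds. If two distinct maps in $\mathcal X$ agree on $E_c$, then $c$ is bad for at least one of them.

*Proof:* It suffices to treat $r=1$ with at most $sdD$ bad sites, and then take the union over the $r$ components. For $r=1$ the maps are polynomials $g$ of degree less than $d$. Agreement on $E_c$ implies agreement of the derivatives of orders $0,\dots,s-1$ at $c$.

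There are at most $q^{A+2}<(D+1)^{s+1}$ points $(c,g(c),\dots,g^{(s-1)}(c))$ with $g\in\mathcal X$. Hence some nonzero polynomial $Q_0(Y,Z_0,\dots,Z_{s-1})$, of degree at most $D$ in each variable, vanishes on all of them. Write $Q[g]=Q(Y,g,\dots,g^{(s-1)})$. Since $\deg Q_0[g]\le sdD<q$, we have $Q_0[g]=0$ for all $g\in\mathcal X$.

Let $Q_{i+1}=\partial Q_i/\partial Z_{j_i}$, where $Z_{j_i}$ is the highest-indexed variable $Z_j$ occurring in $Q_i$. Since $D<q$, these polynomials are nonzero, and the sequence ends with a nonzero polynomial in $Y$ alone. Let $i(g)$ be the least $i$ with $Q_{i+1}[g]\ne0$. Declare the at most $sdD$ zeros of $Q_{i(g)+1}[g]$ bad for $g$.

Suppose that $g$ and $\bar g$ agree on $E_c$, and that $c$ is bad for neither. Then $Q_i[g](c)=Q_i[\bar g](c)$ for all $i$, so $i(g)=i(\bar g)=:i$. Differentiating the identity $Q_i[g]=0$ exactly $\ell\ge1$ times gives
$$Q_{i+1}[g]\;g^{(j_i+\ell)}+H_\ell\big(Y,g,\dots,g^{(j_i+\ell-1)}\big)=0,$$
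where the polynomial $H_\ell$ does not depend on $g$. The same identity holds for $\bar g$, and the leading coefficient is nonzero at $c$. By induction, all derivatives of $g$ and $\bar g$ agree at $c$. Since $q>d$, we get $g=\bar g$. ∎

We apply Lemma 3 to two kinds of objects, each viewed as a linear map of one argument ranging over $E$.

- **Labels at one site $c$.** Two of them have the same trace on $\{c,c'\}$ exactly when they agree on $E_{c'}$.
- **Traces on one pair $\{c',c''\}$.** Suppose that labels at $c'$ and $c''$ are both adjacent to one label at a third site $c$. All three then agree on $E_{c'}\times E_{c''}\times E_c$. So the two traces on $\{c',c''\}$ agree on $E_c$.

### 4) Kernel Vectors Are Spread

Suppose that the formula has at most one satisfying assignment. Let $S$ be the set of labels of the valid form, or $S=\emptyset$ if there is none. Put $\Delta=9G^4\Delta_0$ and $\Gamma=48G\Delta$. Both are $O(q^{\varepsilon/4})$, so $\Delta\le q$.

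*Lemma 4:* Let $v\in\ker P_0$ and $m=\|v_{S^c}\|_1$. For $1\le t\le q^A$, the $t$-th largest modulus in $v_{S^c}$ is at most $\Gamma m/(qt)$.

*Proof:* Let $T$ index the $t$ largest entries of $v_{S^c}$, and let $\tau$ be the smallest of their moduli. A *slot* is a pair $(a,c')$, where $a\in T$ and $c'$ is a site other than the site of $a$. The row of the slot is the row on these two sites that contains $a$. There are fewer than $tq$ slots.

We build a set $B$ of labels, starting from $B=T$. A slot $(a,c')$ is *marked* if its row contains a label of $B\cup S$ other than $a$. While some label outside $B\cup S$ lies in the rows of at least $\Delta$ unmarked slots, add it to $B$. At the end, $B\cap S=\emptyset$ and
$$|B|\le t+tq/\Delta\le2tq/\Delta\le q^{A+1}.\tag{11}$$

For an unmarked slot, the row equation bounds $\tau$ by the sum of $|v_x|$ over the labels $x\notin B\cup S$ in its row. Each such label is counted for fewer than $\Delta$ unmarked slots. Hence
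$$\tau\cdot\#\{\text{unmarked slots}\}\le\Delta m.$$
It suffices to show that at least $tq/(48G)$ slots are unmarked. Suppose that there are fewer.

Call a slot $(a,c')$ *clean* if it is marked, its row contains no label of $S$, and its row contains no other label of $B$ at the site of $a$. The row of a clean slot then contains a label of $B$ at $c'$. Fix one and call it $x(a,c')$.

A slot can fail to be clean in three ways.

- *It is unmarked.* By assumption there are fewer than $tq/(48G)$ such slots.
- *Its row contains a label of $S$.* Then $a$ has the same trace as the valid form on that pair. If this happened for $n$ sites $c'$, then (9) would give $a\in S$. So there are at most $nt\le tq/(48G)$ such slots.
- *Its row contains another label of $B$ at the site of $a$.* Apply Lemma 3 to the labels of $B$ at each site. If a row contains $j\ge2$ labels from one site, then the other site of the row is bad for at least $j/2$ of them. So there are at most $2\Delta_0|B|\le tq/(48G)$ such slots, by (11).

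Thus at most $tq/(16G)$ slots are not clean. At least $t/2$ labels $a\in T$ therefore have at most $q/(8G)$ such slots. Each of these labels has at least $q/(2G)$ clean slots in every group.

A *wedge* consists of a label $a\in T$ and two of its clean slots for which $x(a,c')$ and $x(a,c'')$ are not adjacent. We count wedges in two ways.

*Lower bound.* Fix one of the $t/2$ labels above. Choose one clean slot in each group, uniformly and independently. The $G$ labels $x(a,c')$ are never pairwise adjacent, since Lemma 2 would then put them in $S$. So some pair of groups gives nonadjacent labels with probability at least $2/G^2$. The total number of wedges is therefore at least
$$\frac t2\cdot\frac2{G^2}\Big(\frac q{2G}\Big)^2=\frac{tq^2}{4G^4}.$$

*Upper bound.* For each pair of sites, apply Lemma 3 to the traces on that pair of the labels in $B$. Take a wedge with $a$ at the site $c$. The traces of $x(a,c')$ and $x(a,c'')$ on $\{c',c''\}$ are distinct and agree on $E_c$. So $c$ is bad for one of them, say for the trace of $x=x(a,c')$.

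The triple $(x,c'',c)$ determines the wedge, because cleanliness makes $a$ the only label of $B$ at $c$ that is adjacent to $x$. The number of such triples is at most
$$|B|\,q\,\Delta_0\le\frac{2tq^2}{9G^4}.$$
This contradicts the lower bound. ∎

Summing Lemma 4 over $t$ gives, for all $T\subseteq S^c$ with $|T|\le q^A$,
$$\|v_T\|_1\le\Gamma(1+A\ln q)\,m/q,\qquad\|v_{S^c}\|_2\le2\Gamma m/q.\tag{12}$$
For the second bound, the entries of rank above $q^A$ contribute at most $m^2/q^A\le m^2/q^2$ to the squared norm.

### 5) The Reductions

*Corollary 1.* Take $k=q$. If the formula is satisfiable, then $P_0$ has $q$ dependent columns. Otherwise $S=\emptyset$, and (12) shows that $P_0$ is $q^A$-decodable with equal weights. By (10), a polynomial-time test would decide 3-SAT in time $2^{O(N/n)}\mathrm{poly}(N)$. The constant in the exponent does not depend on $n$, and $n$ is arbitrary. This contradicts ETH.

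*Theorem 1.* Let $P$ be $P_0$ with an all-ones row appended. Put $y=(0,\dots,0,q)^T$ and $M_s=q$. If the formula has exactly one satisfying assignment, then $h=\mathbf 1_S$ satisfies $Ph=y$. We check property 2) for the weights $\omega_j=q^{-2}$ on $S$ and $\omega_j=1$ elsewhere.

Let $v\in\ker P$ and $m=\|v_{S^c}\|_1$. Any two labels $a,a'\in S$ lie with opposite signs in a common row that contains no other label of $S$. So $|v_a-v_{a'}|\le m$. The last row gives $|\sum_{a\in S}v_a|\le m$. Hence $|v_a|\le2m$ on $S$, and $\|(\omega v)_S\|_1\le2m/q$.

Now use (12) and $m\le\|\omega v\|_1$. For large $q$ and every $T$ with $|T|\le q^A$,
$$\|(\omega v)_T\|_1\le\frac{\Gamma(1+A\ln q)+2}{q}\,m\le\frac13\|\omega v\|_1,$$
$$\|\omega v\|_2\le\frac{2\Gamma+2}{q}\,m\le q^{-1+\varepsilon/2}\|\omega v\|_1.$$
So the input has both properties.

Run the receiver on $(P,y,q)$ for its allotted time. Accept if its output is the indicator vector of pairwise adjacent labels, one at each site. By Lemma 2, unsatisfiable formulas are never accepted.

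If the receiver succeeded on all sufficiently large such inputs, we could decide formulas with at most one satisfying assignment in randomized time $2^{O(N/n)}\mathrm{poly}(N)$. By randomized ETH and [23], this is impossible once $n$ is large enough. For such an $n$, (10) gives the last assertion with $C=1+4sd^2$. ∎

## Appendix B: Proof of Theorem 2

Let $\omega$ be the hidden weights and put $\rho_j=\omega_j/\hat\omega_j$. At a failure, $v$ is a nonzero vector in $\ker P$. Inequality (3) for $\hat\omega$ and decodability for $\omega$ give, respectively,
$$\sum_jg_j\ge\frac16,\qquad\sum_j\rho_jg_j=\frac{\|(\omega v)_{\mathcal M}\|_1-\frac13\|\omega v\|_1}{\|\hat\omega v\|_1}\le0.$$
The update multiplies $\rho_j$ by $1+g_j/6$, so $\sum_j\rho_j$ never increases.

We have $\sum_jg_j^2\le4/9$, and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. Each failure therefore increases $\sum_j\ln\rho_j$ by at least
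$$\frac1{36}\Big(1-\frac49\Big)>\frac1{65}.$$
After $F$ failures, the inequality of arithmetic and geometric means gives
$$\frac1M\Big(\sum_j\ln\omega_j+\frac F{65}\Big)\le\ln\Big(\frac1M\sum_j\omega_j\Big).$$
Hence $F\le65M\ln R$. ∎

Rounding each updated weight upward, with relative error at most $1/(200M)$, keeps the numbers short and only changes the constant $65$ to $100$.

## Appendix C: Proof of Theorem 3

Rescaling $h$, the columns of $P$ and the rows of $W$ reduces the claim to equal weights. Then $\Lambda=I-WP$ has entries of modulus at most $\mu$.

By thinning, $\mathcal M_r$ contains a set $T=\{j\in\mathcal M:b_j=1\}$, where the $b_j$ are independent Bernoulli variables of mean exactly $\alpha$. Put $\ell=\ln(4M/\delta)$. We claim that, with probability at least $1-\delta$, all $v\in\mathbb C^M$ satisfy
$$\|(\Lambda v)_{\mathcal M}\|_1\le\frac{\sqrt2}{\alpha}\|(\Lambda v)_T\|_1+23\mu\sqrt{M_s\ell/\alpha}\;\|v\|_1.\tag{13}$$

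If $\alpha M_s<\ell$, this follows from $\|(\Lambda v)_{\mathcal M}\|_1\le\mu M_s\|v\|_1$. Otherwise, define
$$Z=\sup_{\|v\|_1\le1}\sum_{j\in\mathcal M}(\alpha-b_j)\,|\mathrm{Re}(\Lambda v)_j|.$$

We use the contraction principle [24, Thm. 4.12]. For independent uniform signs $\epsilon_j$, a convex increasing function $\Phi$ on $[0,\infty)$ and a bounded set of real vectors $t$, it states that
$$\mathbb E\,\Phi\Big(\tfrac12\sup_t\Big|\sum_j\epsilon_j|t_j|\Big|\Big)\le\mathbb E\,\Phi\Big(\sup_t\Big|\sum_j\epsilon_jt_j\Big|\Big).$$
Symmetrization followed by this inequality gives, for $\lambda>0$,
$$\mathbb Ee^{\lambda Z}\le\mathbb E\exp\Big(4\lambda\max_i\Big|\sum_{j\in\mathcal M}\epsilon_jb_j\Lambda_{ji}\Big|\Big)\le4M\,(1-\alpha+\alpha\cosh\theta)^{M_s},$$
where $\theta=4\sqrt2\,\lambda\mu$. The last step uses $|z|\le\sqrt2\max_{\zeta^4=1}\mathrm{Re}(\zeta z)$.

Choose $\theta=\sqrt{\ell/(\alpha M_s)}\le1$, so that $\cosh\theta-1\le\theta^2$. Markov's inequality then gives
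$$\Pr\big[Z>8\sqrt2\,\mu\sqrt{\alpha M_s\ell}\,\big]\le4Me^{\ell-2\ell}=\delta.$$
Multiplying $v$ by the imaginary unit shows that $Z$ also controls the imaginary parts. Since $|z|\le|\mathrm{Re}\,z|+|\mathrm{Im}\,z|\le\sqrt2|z|$, inequality (13) follows.

Now let $\hat h$ solve (6) and put $v=\hat h-h$. The true channel is feasible, so (3) holds. The constraints give $\|v-\Lambda v\|_\infty\le2\sigma$, and $|v_j|\le2\sigma$ on $T$. Hence $|(\Lambda v)_j|\le4\sigma$ on $T$. By (7), the last coefficient in (13) is at most $1/4$. Therefore
$$\tfrac12\|v\|_1\le\|v_{\mathcal M}\|_1\le2\sigma M_s+\frac{4\sqrt2\,\sigma M_r}{\alpha}+\tfrac14\|v\|_1.$$
Rearranging gives (8). ∎
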